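# A SHORT PROOF OF THE CONVERGENCE OF THE GRADIENT METHOD FOR DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Wang, Wu, Li and Li on batch gradient training of a Double Parallel Feedforward Neural Network (DPFNN). The error is differentiated twice along a single training step. The resulting inequality gives monotonicity and weak convergence. Strong convergence follows by rounding each iterate to a nearest stationary point. The proof covers all learning rates of the original theorem, and in fact a larger interval. Examples compare the two intervals and show that the numerical constant in the new condition cannot be increased.

**Key Words.** Double parallel feedforward neural network, batch gradient method, learning rate, monotonicity, convergence.

## 1. Introduction

In a Double Parallel Feedforward Neural Network (DPFNN), the input reaches the output node by two routes, one through a hidden layer and one direct [4]. Wang, Wu, Li and Li [10] analyzed batch gradient training of this network, assuming bounds on the activation function and on the hidden-to-output weights. They showed that the error decreases, that its gradient tends to zero, and that the weights converge under a finiteness condition on the stationary points. Their proof combines a mean value estimate with two Taylor expansions, bounds three remainder terms, and quotes a theorem on sequences for the last assertion.

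Related theorems with momentum appear in [11] and, for general networks with skip connections, in [1]. The proof in [1] also tracks increments layer by layer and quotes the theorem on sequences. The textbook alternative is to find a Lipschitz constant for the gradient, apply the descent lemma [3], and finish with Ostrowski's theorem on the connectedness of the cluster set [7, 6]. A recent instance of this last step is in [2]. For neural networks the first step takes work. In [5], the gradient of a deep network is computed and estimated recursively in terms of all the weights. In [9], the Hessian of a two-layer network is computed and bounded block by block.

The aim here is to prove the whole theorem of [10], including its explicit range of learning rates, with less machinery than either route. We restrict the error to the segment joining two successive iterates and use Taylor's formula once, for a function of one variable. No formula for the gradient or the Hessian is needed, and no Lipschitz estimate, summation over the iterations or connectedness argument occurs.

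The underlying ideas are classical. The one-step inequality has the form given by the descent lemma. Differentiating a network along a line in weight space is the device of Pearlmutter [8], and our second derivative estimate is akin to the Hessian bound in [9]. The rounding argument is an elementary proof of the known finite case of Ostrowski's theorem. The contribution is the short complete proof obtained by combining these ideas, together with its learning rate bound.

Section 2 fixes the notation, and Section 3 states the theorem. Three examples are worked out in Section 4, and Section 5 concludes. The entire proof is in the Appendix.

## 2. Double Parallel Feedforward Neural Networks

Consider a network with $p$ inputs, $m$ hidden nodes, one output and activation function $g:\mathbb R\to\mathbb R$. The direct connection has weights $\mathbf u\in\mathbb R^p$. The hidden layer has an $m\times p$ weight matrix $\mathbf V$ with rows $\mathbf v_1,\dots,\mathbf v_m$, and is joined to the output by weights $\mathbf w\in\mathbb R^m$. Write $\mathbf W=(\mathbf u,\mathbf V,\mathbf w)$. All norms are Euclidean, so that $\|\mathbf V\|^2=\sum_i\|\mathbf v_i\|^2$.

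Let $G:\mathbb R^m\to\mathbb R^m$ apply $g$ to each coordinate. On a training sample $(\mathbf x^j,O^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, the network returns $g(z_j)$, where

$$z_j=\mathbf w\cdot G(\mathbf V\mathbf x^j)+\mathbf u\cdot\mathbf x^j. \tag{1}$$

Biases may be included by fixing the last input coordinate at $-1$. The error is

$$E(\mathbf W)=\sum_{j=1}^J g_j(z_j),\qquad g_j(t)=\tfrac12\left(g(t)-O^j\right)^2. \tag{2}$$

With $E_{\mathbf W}$ denoting its gradient, the batch gradient method with learning rate $\eta>0$ is

$$\mathbf W^{n+1}=\mathbf W^n+\Delta\mathbf W^n,\qquad \Delta\mathbf W^n=-\eta E_{\mathbf W}(\mathbf W^n),\qquad n\ge0. \tag{3}$$

## 3. Main Results

The hypotheses are those used in [10] (see Remark 3.2).

(A1) The function $g$ is twice differentiable, and $g$, $g'$, $g''$ are bounded on $\mathbb R$.

(A2) $M=\sup_n\|\mathbf w^n\|$ is finite.

(A3) The iterates lie in a closed bounded set $\Omega$ for which $\Omega_0=\{\mathbf W\in\Omega:E_{\mathbf W}(\mathbf W)=0\}$ is finite.

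Note that (A2) places no bound on $\mathbf u^n$ or $\mathbf V^n$. Put

$$X=\max_j\|\mathbf x^j\|,\qquad a=\sqrt m\,\sup|g|,\qquad b=X\sup|g'|,\qquad c=X^2\sup|g''|. \tag{4}$$

As in [10], we bound all the $|g_j'|$ and $|g_j''|$ by

$$C_2=\max_j\,\sup_{\mathbb R}\,\max\left\{|(g-O^j)g'|,\ (g')^2+|(g-O^j)g''|\right\}. \tag{5}$$

Our condition on the learning rate is expressed through

$$L=JC_2\left(a^2+b^2M^2+X^2+b+cM\right). \tag{6}$$

The condition in [10, (27)] is $\eta<1/C_6$. With $C_1=\max\{a,b^2\}$ and $K=\max\{C_1,M,X\}$, that constant is

$$C_6=\tfrac12JC_2\left(cM+1+C_1+(1+C_1)^2K^2\right). \tag{7}$$

**Theorem 3.1.** *Let $\{\mathbf W^n\}$ be generated by (3) from any $\mathbf W^0$, and let (A1) and (A2) hold. Suppose that $\eta<1/C_6$ or, more generally, that $\eta L<2$. Then*

$$E(\mathbf W^{n+1})\le E(\mathbf W^n)\quad\text{for all } n\ge 0, \tag{8}$$

$$E(\mathbf W^n)\to E^*\quad\text{for some }E^*\ge0, \tag{9}$$

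$$\|E_{\mathbf W}(\mathbf W^n)\|\to0. \tag{10}$$

*If (A3) holds as well, then*

$$\mathbf W^n\to\mathbf W^*\quad\text{for some }\mathbf W^*\in\Omega_0. \tag{11}$$

Following [10], we call (10) weak convergence and (11) strong convergence.

**Remark 3.2.** In two places we follow the proof in [10] rather than its literal wording. First, the inclusion $\{\mathbf W^n\}\subset\Omega$ is not written in (A3) there, but it is a hypothesis of the lemma from which strong convergence is deduced. Second, the line defining the summand $C_5$ of $C_6$ omits a comma, turning $K$ into $\max\{C_1,MX\}$. The estimate immediately above that line has $\max\{C_1,M,X\}$. Examples 2 and 3 show that the theorem would be false under either literal reading.

## 4. Numerical Examples

The following examples can be checked by hand. None of them is used in the proof.

**4.1. Example 1: Parity problem.** The 4-bit parity network of [10] has $m=4$, $X=\sqrt5$ and the logistic activation. Thus $a=C_1=2$, $b=\sqrt5/4$, $c=5/(6\sqrt3)$ and $K=\max\{\sqrt5,M\}$. Since $M\le K$,

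$$\frac{2C_6-4L}{JC_2}\ge\frac{31}{4}K^2-3cK-33-\sqrt5 .$$

The right side exceeds $0.28$ at $K=\sqrt5$ and increases from there on. For every value of $M$, the threshold $2/L$ is therefore more than four times $1/C_6$.

**4.2. Example 2: Sharpness of the constant 2.** Take $J=m=1$, $\mathbf x^1=(r,-1)^T$, $O^1=0$ and $g(t)=X^{-1}\sin t$, where $X=\sqrt{1+r^2}$. Start with $\mathbf V^0=0$ and $\mathbf w^0=0$. Because $g(0)=0$, these weights never change, so $M=0$. For $s_n=\mathbf u^n\cdot\mathbf x^1$ we have

$$E(\mathbf W^n)=\frac{\sin^2s_n}{2X^2},\qquad s_{n+1}=s_n-\frac\eta2\sin 2s_n .$$

As $s_0\to0$, the ratio $s_1/s_0$ tends to $1-\eta$. Hence (8) fails whenever $\eta>2$ and $s_0\ne0$ is small enough.

Here $a=X^{-1}$, $b=1$ and $C_2=X^{-2}$, so $L=1+X^{-2}+X^{-4}$ tends to $1$ as $r\to\infty$. Consequently no larger absolute constant can replace $2$ in the condition $\eta L<2$.

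If $K$ were replaced by $\max\{C_1,MX\}=1$, then (7) would give $C_6=3/X^2$. For $r=3$ this would admit $\eta=3$, for which (8) can fail.

**4.3. Example 3: An unbounded weight sequence.** Keep the network and the initial weights of Example 2, but take $g=\tanh$ and $O^1=1$. Again (A1) holds and $M=0$. The gradient of $E$ with respect to $\mathbf u$ is $(\tanh z_1-1)\,\mathbf x^1/\cosh^2z_1$, which never vanishes. Thus $\Omega_0$ is empty, hence finite, for every $\Omega$. Yet $\{\mathbf W^n\}$ does not converge for any $\eta>0$, since by (3) a limit would be stationary. So the inclusion $\{\mathbf W^n\}\subset\Omega$ cannot be dropped from (A3).

## 5. Conclusions

The convergence theorem for DPFNN rests on two observations. First, the curvature of the error along a training step is bounded in terms of the hidden-to-output weights alone, because the other weights enter only through linear forms inside $g$. Second, a sequence that approaches a finite set by vanishing steps eventually stops changing its nearest point in that set. Together they give all four conclusions of [10], for an interval of learning rates that contains the original one.

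## Appendix

The first lemma contains the only estimate on the network. The second serves only to include the learning rates of [10].

**Lemma 5.1.** *Under (A1) and (A2), for every $n\ge0$,*

$$E(\mathbf W^n)-E(\mathbf W^{n+1})\ge\eta\left(1-\frac{\eta L}{2}\right)\|E_{\mathbf W}(\mathbf W^n)\|^2. \tag{12}$$

*Proof.* Let $(\mathbf u,\mathbf V,\mathbf w)=\mathbf W^n+t\,\Delta\mathbf W^n$ for $0\le t\le1$, and let $\varphi(t)$ be the error at this point. Dots denote derivatives in $t$. The velocities $\dot{\mathbf u},\dot{\mathbf V},\dot{\mathbf w}$ are constant, and their squared norms add up to $\|\Delta\mathbf W^n\|^2$. Also $\|\mathbf w\|\le M$, since $\mathbf w$ is a convex combination of $\mathbf w^n$ and $\mathbf w^{n+1}$.

Fix $j$ and put $\mathbf h=G(\mathbf V\mathbf x^j)$. Its coordinates satisfy $\dot h_i=g'(\mathbf v_i\cdot\mathbf x^j)(\dot{\mathbf v}_i\cdot\mathbf x^j)$ and $\ddot h_i=g''(\mathbf v_i\cdot\mathbf x^j)(\dot{\mathbf v}_i\cdot\mathbf x^j)^2$. So by (4),

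$$\|\mathbf h\|\le a,\qquad\|\dot{\mathbf h}\|\le b\|\dot{\mathbf V}\|,\qquad\|\ddot{\mathbf h}\|\le\sum_i|\ddot h_i|\le c\|\dot{\mathbf V}\|^2 .$$

Differentiate $z_j=\mathbf w\cdot\mathbf h+\mathbf u\cdot\mathbf x^j$ twice and use the Cauchy–Schwarz inequality:

$$\begin{aligned}
|\dot z_j|&=|\dot{\mathbf w}\cdot\mathbf h+\mathbf w\cdot\dot{\mathbf h}+\dot{\mathbf u}\cdot\mathbf x^j|
\le a\|\dot{\mathbf w}\|+bM\|\dot{\mathbf V}\|+X\|\dot{\mathbf u}\|
\le\sqrt{a^2+b^2M^2+X^2}\;\|\Delta\mathbf W^n\|,\\
|\ddot z_j|&=|2\dot{\mathbf w}\cdot\dot{\mathbf h}+\mathbf w\cdot\ddot{\mathbf h}|
\le2b\|\dot{\mathbf w}\|\|\dot{\mathbf V}\|+cM\|\dot{\mathbf V}\|^2
\le(b+cM)\|\Delta\mathbf W^n\|^2 .
\end{aligned}$$

By (5), (6) and (3), it follows that

$$\ddot\varphi=\sum_{j=1}^J\left(g_j''(z_j)\,\dot z_j^{\,2}+g_j'(z_j)\,\ddot z_j\right)\le L\|\Delta\mathbf W^n\|^2=\eta^2L\|E_{\mathbf W}(\mathbf W^n)\|^2 .$$

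Moreover $\dot\varphi(0)=E_{\mathbf W}(\mathbf W^n)\cdot\Delta\mathbf W^n=-\eta\|E_{\mathbf W}(\mathbf W^n)\|^2$. Taylor's formula $\varphi(1)=\varphi(0)+\dot\varphi(0)+\frac12\ddot\varphi(\theta)$, valid for some $\theta\in(0,1)$, now gives (12). □

**Lemma 5.2.** *$L\le2C_6$. In particular, $\eta<1/C_6$ implies $\eta L<2$.*

*Proof.* Since $a,b^2\le C_1$ and $C_1,M,X\le K$, we have

$$a^2\le C_1K\le\tfrac12C_1(1+K^2),\qquad b\le\tfrac12(1+C_1),\qquad b^2M^2+X^2\le(1+C_1)K^2 .$$

The right sides add up to $\frac12+C_1+(1+\frac32C_1)K^2\le1+C_1+(1+C_1)^2K^2$. Now compare (6) with (7). □

**Proof of (8)–(10).** As $\eta L<2$, the coefficient in (12) is positive, which gives (8). A nonincreasing sequence of nonnegative numbers converges, which gives (9). The left side of (12) therefore tends to zero, which gives (10). □

**Proof of (11).** The iterates lie in the compact set $\Omega$. By (10) and the continuity of $E_{\mathbf W}$, all their cluster points belong to $\Omega_0$. Hence $\Omega_0$ is nonempty and $d_n=\operatorname{dist}(\mathbf W^n,\Omega_0)\to0$, for a subsequence with $d_n\ge\varepsilon>0$ would have a cluster point outside $\Omega_0$. Let $\mathbf P^n$ be a point of $\Omega_0$ nearest to $\mathbf W^n$. Then

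$$\|\mathbf P^{n+1}-\mathbf P^n\|\le d_{n+1}+\eta\|E_{\mathbf W}(\mathbf W^n)\|+d_n\to0 .$$

Since $\Omega_0$ is finite, $\mathbf P^n$ equals one point $\mathbf W^*\in\Omega_0$ for all large $n$. For these $n$ we have $\|\mathbf W^n-\mathbf W^*\|=d_n\to0$. □
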